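# Finding Strong Lottery Tickets in Random Binary Networks of Optimal Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Sreenivasan et al. (2022) proved that a random network with $\pm1$ weights can be pruned to $\varepsilon$-approximate every norm-bounded ReLU network of width $d$ and depth $l$, if it is wider and deeper by polylogarithmic factors. We show that width $O(d)$ and depth $O(l\log(l/\varepsilon))$ suffice, provided $d$ is at least logarithmic in the other parameters. Such a network has $O(ld^2\log(l/\varepsilon))$ weights. We prove that this count is optimal over all weight distributions when $\varepsilon$ is below an inverse polynomial in $l$. We also trade width for depth. When $l/\varepsilon$ is polynomial in $d$, depth $O(l)$ and width $O(d\sqrt{\log(l/\varepsilon)})$ suffice, which is narrower than the known bounds even for real weights.

## 1 Introduction

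Pruning is usually applied to a model that has already been trained. The Lottery Ticket Hypothesis (LTH) of Frankle and Carbin (2019) drew attention to the subnetworks present at initialization. Zhou et al. (2019) and Ramanujan et al. (2020) then found that some of these are accurate with no training at all, even when all the weights of a layer have the same magnitude. The Strong LTH asserts that a large enough random network contains an approximation of every target network of a given size. We study its quantitative form:

> *How small can a random binary network be, if it must contain every network of width $d$ and depth $l$?*

Malach et al. (2020) proved the Strong LTH with polynomial overparameterization. Orseau et al. (2020) and Pensia et al. (2020) made the dependence on the error logarithmic. The latter use continuous weights, width $O(d\log(dl/\varepsilon))$ and depth $2l$. They also show that $\Omega(d^2\log(1/\varepsilon))$ weights are necessary, and leave open a lower bound that grows with the depth of the target. Burkholz (2022) reduced the depth to $l+1$. Kumar and Natale (2025, 2026) treated quantized weights whose number of bits grows with the required accuracy.

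For binary weights, Diffenderfer and Kailkhura (2021) obtained polynomial overparameterization. The best bound we know of is that of Sreenivasan et al. (2022), which is polylogarithmic in both width and depth. They expand each target weight in base two, and repeat each gadget until a copy with the right signs appears. Each of these two steps costs a logarithmic factor in width.

**Our Contributions:** We remove both factors. We also remove the dependence on $\log d$ from the depth.

**Theorem 1 (informal).** *Suppose $d\ge\log(l/\varepsilon\delta)$. A random binary network of width $O(d)$ and depth $O(l\log(l/\varepsilon))$, with a scaled last layer, can with probability $1-\delta$ be pruned to $\varepsilon$-approximate every target of width $d$ and depth $l$. With more width, the depth drops to $O(l+\log(l/\varepsilon)/\log d)$.*

| Reference | Width | Depth | Total weights | Distribution |
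|---|---|---|---|---|
| Pensia et al. | $d\log(dl/\varepsilon)$ | $2l$ | $ld^2\log(dl/\varepsilon)$ | real |
| Kumar and Natale | $d\log(dl/\varepsilon)$ | $2l$ | $ld^2\log(dl/\varepsilon)$ | $\log(dl/\varepsilon)$ bits |
| Diffenderfer and Kailkhura | $ld^{3/2}/\varepsilon+ld\log(ld)$ | $2l$ | $l^2d^{5/2}/\varepsilon+l^2d^2\log(ld)$ | scaled binary |
| Sreenivasan et al. | $d\log^2(dl/\varepsilon)$ | $l\log(dl/\varepsilon)$ | $ld^2\log^5(dl/\varepsilon)$ | $\pm1$ |
| **Corollary 1(a)** | $d$ | $lb$ | $ld^2b$ | $\pm1$ |
| **Corollary 1(b)** | $d\sqrt{\min\{b,\log d\}}$ | $l+lb/\log d$ | $ld^2b$ | $\pm1$ |

*Table 1: Upper bounds up to constant factors, for constant $\delta$ and $d\ge b=\log(l/\varepsilon)$. Weights are counted in the dense network before pruning.*

The second result shows that neither real weights nor another architecture can lower the number of weights.

**Proposition 1 (informal).** *For $\varepsilon\le 2^{-11}l^{-3}$, any random network with this property has $\Omega(ld^2\log(l/\varepsilon))$ weights.*

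The main idea is to expand a whole weight matrix into "digits" that are themselves matrices, and to measure error in operator norm. A digit only needs constant accuracy, because later digits correct it. The wrong signs in a random layer can therefore be treated as noise.

Several ingredients come from earlier work:

- We spread out the entries of a matrix by Kashin's representation (Kashin, 1977; Lyubarskii and Vershynin, 2010).
- We combine digits by Horner's rule and by baby steps and giant steps, as in Paterson and Stockmeyer (1973).
- We make a ReLU act linearly by shifting its input, a standard device (see Hanin, 2019).
- We keep several copies of each neuron to save depth, following Burkholz (2022). Our copies have different scales.

For networks whose weights may be chosen freely, Ou et al. (2024) trade precision for depth at a constant cost in width. Ou and Bölcskei (2024) give entropy lower bounds under entrywise weight constraints, whereas Proposition 1 needs one under spectral constraints.

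## 2 Preliminaries and Problem Setup

We write $\sigma(z)=\max\{z,0\}$ and $[m]=\{1,\dots,m\}$, and use $\odot$ for the entrywise product. The norm $\|\cdot\|$ is the Euclidean or operator norm, and logarithms are in base two. Throughout, $\varepsilon,\delta\in(0,1/2]$ and
$$b=\log(l/\varepsilon)\ge1.$$

Fix widths $d_0,\dots,d_l\le d$. The target class is that of Sreenivasan et al.:
$$\mathcal F=\{f(x)=\sigma(W_l\,\sigma(W_{l-1}\cdots\sigma(W_1x))):\ W_i\in\mathbb R^{d_i\times d_{i-1}},\ \|W_i\|\le1\}.$$

The random binary network of width $w$ and depth $L$ is
$$g(x)=\sigma(\kappa B_L\,\sigma(B_{L-1}\cdots\sigma(B_1x))).$$
Layer $0$ has $d_0$ inputs, layers $1,\dots,L-1$ have $w$ neurons each, and layer $L$ has $d_l$ outputs. The entries of the $B_t$ are independent uniform signs. The scale $\kappa>0$ is deterministic. Sreenivasan et al. use such a scale as well, and show that it cannot be omitted.

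A *pruning* $\tilde g$ replaces each $B_t$ by $M_t\odot B_t$ for a $0/1$ mask $M_t$. It *$\varepsilon$-approximates* $f$ if $\|f(x)-\tilde g(x)\|\le\varepsilon$ whenever $\|x\|\le1$.

## 3 Strong Lottery Tickets by Matrix Expansion

### 3.1 Main Result

The parameter $k$ below controls the trade-off between width and depth.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $n,k,w,L$ be integers with $n\ge\max\{2,d,\log(L/\delta)\}$, $1\le k\le n$, and*
$$w\ge Ckn,\qquad L\ge C\left(l+\frac{lb}{k^2}+\frac{lb}{k\sqrt{\log n}}+\frac{b}{\log n}\right).\tag{1}$$
*Then there is a scale $\kappa$, depending only on $n,k,l,\varepsilon$, such that with probability at least $1-\delta$, every $f\in\mathcal F$ is $\varepsilon$-approximated by a pruning of $g$.*

**Corollary 1.** *Let $\bar d=d+\log(lb/\delta)$. The conclusion of Theorem 1 holds with each of the following sizes:*

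*(a) width $O(\bar d)$ and depth $O(lb)$;*

*(b) width $O\big(\bar d\sqrt{\min\{b,\log\bar d\}}\big)$ and depth $O(l+lb/\log\bar d)$;*

*(c) if $b\le\bar d$, width $O\big(\bar d\sqrt b+\bar d\,b/\sqrt{\log\bar d}\big)$ and depth $O(l+b/\log\bar d)$.*

*In (a) and (b), the network has $O(l\bar d^{\,2}b)$ weights.*

*Proof.* The depth required by (1) is always $O(lb)$, so we may take $n$ to be a large constant multiple of $\lceil\bar d\rceil$. Take $k$ to be the ceiling of $1$, of $\sqrt{\min\{b,\log n\}}$, and of $\max\{\sqrt b,b/\sqrt{\log n}\}$, respectively. ∎

**Remark 1.** Part (a) improves on Sreenivasan et al. without any assumption on $d$. The improvement is asymptotic: our constants are very large and have not been optimized. In particular, we obtain depth $O(l)$ rather than $2l$.

### 3.2 Proof of Theorem 1

Section 3.2.1 shows that we may use linear neurons and wire them freely. Section 3.2.2 approximates any matrix to constant accuracy, and Section 3.2.3 improves the accuracy. Section 3.2.4 shows that only the first target layer needs full accuracy. Section 3.2.5 chooses the parameters.

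We first replace $n$ by the least power of two above $C_0n$, where $C_0\ge2^{49}$ is a large absolute constant. This only affects the value of $C$. So assume that $n$ is a power of two and $n\ge C_0\max\{d,\log(L/\delta)\}$. Set
$$r=2^{26},\qquad \mu=r^2/16=2^{48},\qquad K=7k,\qquad v=32rKn.$$
In each hidden layer, fix $v$ neurons, called the *core*, and $8v$ others, called the *bank*. All remaining neurons are pruned. Pad $x$ and the $W_i$ with zeros so that $x\in\mathbb R^n$ and $W_i\in\mathbb R^{n\times n}$.

#### 3.2.1 Constant overhead is sufficient for linear wiring

Let $\mathcal E_1$ be the following event. For every two neurons that are two layers apart, consider the two-edge paths between them. Then each of the four sign patterns occurs on at least $1/8$ of the paths through the core, and on at least $1/8$ of the paths through the bank. By Hoeffding's inequality,
$$\Pr(\mathcal E_1^c)\le 8L(9v)^2e^{-v/32}.\tag{2}$$

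The event has two immediate consequences.

- Every neuron in layers $2,\dots,L$ has at least $2v$ edges of each sign from the previous bank.
- Every neuron in layers $0,\dots,L-2$ has at least $v/4$ edges of each sign into the next core. So up to $v/4$ nonnegative values can be *forwarded* by one layer to distinct core neurons, chosen greedily.

A *core network* uses only the cores of layers $4,\dots,L-1$ and the outputs, with arbitrary masks. In layer 4, certain neurons hold the $2d_0$ values $\sigma(\pm x_i)$ and the others hold $0$. Their positions are fixed in the next proof and depend only on the weights. Each later hidden neuron may use either $\sigma$ or the identity as its activation. The outputs use $\sigma(\kappa\,\cdot)$.

**Lemma 1.** *On $\mathcal E_1$, every function computed by a core network is computed by a pruning of $g$.*

*Proof.* Compute the values $\sigma(\pm x_i)$ at distinct core neurons of layer 1 and forward them to layer 4.

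Next, fix a bank neuron $o$ in layer 2. Compute the same values at distinct bank neurons of layer 1 that have a positive edge to $o$. Then $o$ holds $\|x\|_1$. Each bank neuron of layer 3 with a positive edge from $o$ copies this value. Every bank neuron of layer 4 has a positive edge from one of these, and copies it in turn.

Let $s_t=v^{t-4}\|x\|_1$. For a core neuron $i$, let $z_i$ be its value in the core network. Put $\theta_i=1$ if its activation is the identity, and $\theta_i=0$ otherwise. We maintain the following in each layer $t\ge4$ of the pruning:

- every bank neuron holds $s_t$;
- core neuron $i$ holds $z_i+\theta_is_t$, and $|z_i|\le s_t$.

This holds for $t=4$, with all $\theta_i=0$. In layer $t+1$, each bank neuron keeps exactly $v$ positive edges from the previous bank, and so holds $s_{t+1}$.

Now take a core neuron of layer $t+1$ with type $\theta$ and masked core weights $a_i\in\{0,\pm1\}$. The integer $c=\theta v-\sum_ia_i\theta_i$ satisfies $|c|\le2v$. Keep $|c|$ edges from the bank with the sign of $c$. The input to the ReLU is then
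$$\sum_ia_iz_i+\theta s_{t+1},\qquad\text{where }\Big|\sum_ia_iz_i\Big|\le s_{t+1}.$$
If $\theta=1$, this is nonnegative and passes unchanged. If $\theta=0$, the ReLU acts as it does in the core network. The outputs are treated in the same way, with $\theta=0$. ∎

From now on we work with core networks. The *mass* of an integer matrix is the sum of the absolute values of its entries.

**Lemma 2 (routing).** *On $\mathcal E_1$, let $4\le t\le L-2$. A core network can apply any integer matrix of mass at most $v/8$ from prescribed neurons of layer $t$ to prescribed neurons of layer $t+2$. It can do so while avoiding any prescribed $v/8$ neurons of layer $t+1$.*

*Proof.* Each unit of mass needs its own linear middle neuron whose two edge signs have the right product. There are at least $v/4$ candidates. Fewer than $v/4$ neurons are forbidden or already used, so a greedy choice succeeds. ∎

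#### 3.2.2 One mask is sufficient for one digit

We need two standard estimates, which are proved in Appendix A.1.

**Fact 1.** *Let $Z$ have at most $N$ rows and $N$ columns. Suppose its entries are independent, have mean zero, and each lie in an interval of length 2. Then $\Pr(\|Z\|>8\sqrt N)\le e^{-3N}$.*

Let $h\ge1$ and $N=rh$. A pair $Q\in\{\pm1\}^{N\times h}$, $B\in\{\pm1\}^{N\times N}$ is *good* if
$$\|Q\|,\|B\|\le8\sqrt N\qquad\text{and}\qquad\|Qz\|_1\ge\tfrac N8\|z\|\ \text{ for all }z\in\mathbb R^h.$$

**Lemma 3.** *A uniformly random pair is good with probability at least $1-e^{-3h}$.*

Let $P=[I_h\ \cdots\ I_h]\in\mathbb R^{h\times N}$, so that $\|P\|=\sqrt r$. The next lemma is the key step.

**Lemma 4.** *Let $(Q,B)$ be good. For every $R\in\mathbb R^{h\times h}$ with $\|R\|\le1$, there is a mask $M$ such that*
$$\Big\|\frac1{\mu h}P(M\odot B)Q-R\Big\|\le\frac18.$$

*Proof.* The convex set $Q^T[-1,1]^N$ has support function $z\mapsto\|Qz\|_1$. It therefore contains the Euclidean ball of radius $N/8$. The rows of $R$ have norm at most 1, so some $X_0\in[-1,1]^{h\times N}$ satisfies $X_0Q=\frac N8R$. Stack $r$ copies of $X_0$ into $X\in[-1,1]^{N\times N}$. Then
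$$PXQ=\tfrac{rN}8R=2\mu hR.$$

Round the entries of $X$ independently to $\pm1$, preserving their means. By Fact 1, some outcome $S$ satisfies $\|S-X\|\le8\sqrt N$. Let $M$ keep exactly the entries where $B$ agrees with $S$. Then
$$M\odot B=\tfrac12(S+B).$$
It follows that
$$\|P(M\odot B)Q-\mu hR\|=\tfrac12\|P(S-X+B)Q\|\le\tfrac12\sqrt r\cdot16\sqrt N\cdot8\sqrt N=64\sqrt r\,N.$$
Dividing by $\mu h=rN/16$ gives $1024/\sqrt r=1/8$. ∎

Goodness does not depend on $R$, so no union bound over targets will be needed.

Call a set of $n\times n$ matrices *$\eta$-dense* if every $R$ with $\|R\|\le1$ is within $\eta$ of one of its members in operator norm. A block of layers is an *$(m,\eta)$-array with gain $\Lambda$* if there are $\eta$-dense sets $\mathcal A_{pq}$, for $p,q\in[m]$, with the following property. For every choice of matrices $A_{pq}\in\mathcal A_{pq}$, the block can be pruned to compute
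$$(x_q)_{q\in[m]}\longmapsto\Big(\Lambda\sum_qA_{pq}x_q\Big)_{p\in[m]},\qquad x_q\in\mathbb R^n.$$

A *round* runs from layer $t$ to layer $t+6\le L-2$, where $t=6,12,\dots$. It has $K$ disjoint *slots*. Each slot reserves $2n$, $2rn$ and $2rn$ core neurons in layers $t+2$, $t+3$ and $t+4$, respectively.

For each power of two $h\le n$, fix a partition of each slot into $2n/h$ *modules*, having $h$, $rh$ and $rh$ neurons in these three layers. The weights inside a module form a pair $(Q,B)$.

Also, let $Q_q$ be the weights from the first $n$ neurons of slot $q$ in layer $t+2$ to its first $rn$ neurons in layer $t+3$. Let $B_{pq}$ be the weights from the latter neurons to the first $rn$ neurons of slot $p$ in layer $t+4$.

Let $\mathcal E_2$ be the event that, in every round, all pairs $(Q_q,B_{pq})$ are good and at least half the modules of each partition are good. The modules of a partition are independent. By Lemma 3, a given partition fails with probability at most $2^{2n/h}(e^{-3h})^{n/h}\le e^{-n}$. Hence
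$$\Pr(\mathcal E_2^c)\le L\big(K^2+K(1+\log n)\big)e^{-n}.\tag{3}$$
We assume $\mathcal E_1\cap\mathcal E_2$ from now on.

**Lemma 5.** *Let $m\le K$. A round can perform either of the following operations on $x_1,\dots,x_m\in\mathbb R^n$.*

1. *Amplification. Given powers of two $h_q\le n$, it computes the vectors $\mu h_qG_qx_q$. Here $\|G_q-I\|\le1/8$, and $G_q$ depends only on $h_q$ and the weights of slot $q$ in this round.*
2. *An $(m,1/8)$-array with gain $\mu n$.*

*The inputs may be zero or any vectors stored in layer $t$, with repetitions allowed. The round can also carry up to $2K$ stored vectors unchanged. At the end, it can add up disjoint groups of results and carried vectors.*

*Proof.* Between layers $t$ and $t+2$, route $x_q$ to slot $q$, and route the carried vectors to unreserved neurons.

For amplification, split $x_q$ among $n/h_q$ good modules. Mask each of them by Lemma 4 with $R=I$. The resulting matrix $G_q$ is block diagonal, so $\|G_q-I\|\le1/8$.

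For the array, keep every $Q_q$ and put
$$\mathcal A_{pq}=\{(\mu n)^{-1}P(M\odot B_{pq})Q_q:\ M\text{ a mask}\}.$$
This set is $1/8$-dense by Lemma 4. Different blocks $B_{pq}$ share no edges, so their masks can be chosen separately.

In both cases, route the carried vectors from layer $t+2$ to layer $t+4$, avoiding the slots. The slots occupy $2rKn\le v/8$ neurons of layer $t+3$. Between layers $t+4$ and $t+6$, apply the matrices $P$ and form the sums by routing.

The three routings have mass at most $3Kn$, $2Kn$ and $(r+2)Kn$. Each is at most $v/8=4rKn$, so Lemma 2 applies. ∎

#### 3.2.3 Width overhead $j$ is sufficient for $j^2$ digits

With $j$ scaled copies of an input and $j$ scaled copies of an output, there are $j^2$ blocks of edges between them. Each block can hold a different digit.

**Lemma 6.** *Let $m,j\ge1$ be integers with $mj\le K$ and $2^{j^2}\le n$. Any three consecutive rounds form an $(m,2^{-j^2})$-array with gain $\Lambda_0=\mu^3n2^{j^2-2}$. They can also carry and add vectors as in Lemma 5.*

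*Proof.* Let $a,c$ range over $\{0,\dots,j-1\}$.

- The first round computes the $mj$ vectors $\mu2^aH_{qa}x_q$, where the $H_{qa}$ are amplification matrices.
- The second round is an $(mj,1/8)$-array with inputs indexed by $(q,a)$ and outputs indexed by $(p,c)$.
- The third round multiplies output $(p,c)$ by $\mu2^{jc}G_{pc}$, where the $G_{pc}$ are amplification matrices, and sums over $c$.

Fix $p$ and $q$. The map $(a,c)\mapsto e=j^2-1-a-jc$ is a bijection onto $\{0,\dots,j^2-1\}$. The matrix from input $q$ to output $p$ is therefore
$$\Lambda_0\sum_{e=0}^{j^2-1}2^{-e}D_e,\qquad D_e=2G_{pc}A_{(p,c),(q,a)}H_{qa}.$$

We claim that each $D_e$ ranges over a $1/2$-dense set. If $\|R\|\le1$, then $\frac12G_{pc}^{-1}RH_{qa}^{-1}$ has norm at most $\frac12(8/7)^2<1$. Choose $A_{(p,c),(q,a)}$ within $1/8$ of this matrix. Then $\|D_e-R\|\le2(9/8)^2/8<1/2$, as claimed.

Given $R_0$ with $\|R_0\|\le1$, successively choose $D_e$ within $1/2$ of $R_e$ and set $R_{e+1}=2(R_e-D_e)$. All the $R_e$ have norm at most 1, and
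$$R_0-\sum_e2^{-e}D_e=2^{-j^2}R_{j^2}.$$
Different pairs $(p,q)$ use different entries of the middle array, so their choices do not interact. ∎

Next we chain these blocks by Horner's rule. The amplifiers are inexact, but they are known in advance, so the digits can compensate for them.

**Lemma 7.** *Suppose in addition that $j\ge7$, and let $0<\eta<1$. Starting at any round, $O(1+j^{-2}\log(1/\eta))$ rounds form an $(m,\eta)$-array. Its gain depends only on $n,j,\eta$.*

*Proof.* Let $\beta=2^{j^2-2}$ and $T=\lceil\log(1/\eta)/\log\beta\rceil$. We carry the $m$ inputs throughout and maintain $m$ accumulators.

Stage 1 sets the accumulators to the output of a block from Lemma 6. Each stage $i=2,\dots,T$ first amplifies the accumulators with $h=2^{j^2-49}$. It then adds to them the output of a new block from Lemma 6, applied to the inputs. This takes fewer than $4T$ rounds.

Fix $p$ and $q$. In stage $i$, accumulator $p$ is multiplied by a matrix $\Gamma_i=2^{j^2-1}G$ with $\|G-I\|\le1/8$. Thus
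$$\|\Gamma_i\|\le2^{j^2},\qquad\|\Gamma_i^{-1}\|\le1/\beta.$$
After stage $i$, the matrix from input $q$ to accumulator $p$ is $\Lambda_0S_i$, where
$$S_1=A_1,\qquad S_i=\Gamma_iS_{i-1}+A_i,$$
and each $A_i$ ranges over a $2^{-j^2}$-dense set.

Given $\|R\|\le1$, define $Y_T=\beta^{T-1}R$ and $Y_{i-1}=\Gamma_i^{-1}Y_i$. Then $\|Y_1\|\le1$, so we can arrange $\|Y_1-S_1\|\le2^{-j^2}$. Suppose $\|Y_{i-1}-S_{i-1}\|\le2^{-j^2}$. In the identity
$$Y_i-S_i=\Gamma_i(Y_{i-1}-S_{i-1})-A_i,$$
the first term has norm at most 1. So some choice of $A_i$ gives $\|Y_i-S_i\|\le2^{-j^2}$.

At the end, $\|R-\beta^{1-T}S_T\|\le\beta^{-T}\le\eta$. The choices for different pairs $(p,q)$ are again separate, and the gain is $\Lambda_0\beta^{T-1}$. ∎

#### 3.2.4 Low precision is sufficient after the first layer

Lemma 7 with $m=1$ could be applied to every target layer with accuracy $\varepsilon/l$. We save depth by storing each hidden vector at $m$ scales. Every layer after the first then needs only about $b/m$ digits. The difficulty is to keep the errors in the stored copies from growing from layer to layer.

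**Lemma 8.** *Let $m\ge1$, $\tau=\varepsilon/l$, $\rho=\tau^{1/m}$ and $\eta=\rho/(8m)$. Let $p,q$ range over $\{0,\dots,m-1\}$. Suppose the sets $\mathcal A^1_p$ are $\tau$-dense and the sets $\mathcal A^i_{pq}$, for $2\le i\le l$, are $\eta$-dense. For every $f\in\mathcal F$, one can choose a matrix from each set so that the vectors*
$$u^1_p=\sigma(A^1_px),\qquad u^i_p=\sigma\Big(\sum_qA^i_{pq}u^{i-1}_q\Big)$$
*satisfy $\|u^l_0-f(x)\|\le\varepsilon$ whenever $\|x\|\le1$.*

*Proof.* Choose $A^1_p$ within $\tau$ of $\rho^pW_1$.

For $i\ge2$ and each $p$, start from $R_0=\rho^pW_i$. Successively choose $A^i_{pq}$ within $\eta$ of $R_q$, and set $R_{q+1}=(R_q-A^i_{pq})/\rho$. This is possible because $\|R_0\|\le1$ and $\|R_q\|\le1/(8m)$ for $q\ge1$. Telescoping and the triangle inequality give
$$\Big\|\sum_q\rho^qA^i_{pq}-\rho^pW_i\Big\|=\rho^m\|R_m\|\le\frac\tau8,\qquad\|A^i_{pq}\|\le\frac1{4m}\ \text{ for }q\ge1.\tag{4}$$

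Put $u^0_0=x$. We show by induction on $i$ that
$$\|u^i_p-\rho^p\sigma(W_iu^{i-1}_0)\|\le\tau\quad\text{for all }p.\tag{5}$$
For $i=1$, this holds because $\sigma$ is 1-Lipschitz and positively homogeneous.

Suppose (5) holds up to $i-1$. Then $\|u^{i-1}_0\|\le1+(i-1)\tau\le2$. Moreover, the vectors $e_q=u^{i-1}_q-\rho^qu^{i-1}_0$ satisfy $e_0=0$ and $\|e_q\|\le2\tau$. By (4),
$$\Big\|\sum_qA^i_{pq}u^{i-1}_q-\rho^pW_iu^{i-1}_0\Big\|\le\frac\tau8\|u^{i-1}_0\|+\sum_{q\ge1}\|A^i_{pq}\|\,\|e_q\|\le\frac\tau4+\frac\tau2.$$
Applying $\sigma$ proves (5).

Finally, take $p=0$ in (5). Each target layer is 1-Lipschitz, so the errors add up to at most $l\tau=\varepsilon$. ∎

#### 3.2.5 Assembling the pieces

Since $K\le7n$ and $32n\le v=O(n^2)$, the bounds (2) and (3) sum to $O(Ln^4e^{-n})$. For large $C_0$, this is at most $Le^{-n/2}\le\delta$. The events $\mathcal E_1$ and $\mathcal E_2$ do not depend on $f$.

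Set
$$j=\min\{K,\lfloor\sqrt{\log n}\rfloor\},\qquad m=\lfloor K/j\rfloor.$$
Then $j\ge7$, $2^{j^2}\le n$, $K/2\le mj\le K$ and $m\le k\le n$.

Take $\tau$ and $\eta$ from Lemma 8. By Lemma 7, we can lay out one $(m,\tau)$-array followed by $l-1$ arrays with parameters $(m,\eta)$. Since $\log(1/\tau)=b$ and $\log(1/\eta)=b/m+\log(8m)$, the number of rounds is
$$O\left(l+\frac b{j^2}+\frac{lb}{mj^2}+\frac{l\log(8m)}{j^2}\right).$$
If $j=K$, then $m=1$ and this is $O(l+lb/k^2)$. Otherwise $j^2\ge\frac14\log n$, and it is
$$O\left(l+\frac b{\log n}+\frac{lb}{k\sqrt{\log n}}\right).$$
For large $C$, condition (1) therefore ensures that the rounds end by layer $L-2$ and that $w\ge9v$.

Between layers 4 and 6, form $x=\sigma(x)-\sigma(-x)$ by routing. Feed it to one input of the first array, and set the other inputs to zero. Use the activation $\sigma$ in the last layer of each array, and the identity in the other layers. Given $f$, choose the matrices in the arrays by Lemma 8.

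Let $\Lambda_1,\dots,\Lambda_l$ be the gains. By homogeneity, the $i$-th array followed by $\sigma$ outputs the vectors $\Lambda_1\cdots\Lambda_i\,u^i_p$. Forward the first $d_l$ coordinates of $\Lambda_1\cdots\Lambda_l\,u^l_0$ to layer $L-2$, and route them to the outputs.

Set $\kappa=(\Lambda_1\cdots\Lambda_l)^{-1}$, which depends only on $n,k,l,\varepsilon$. Since $u_0^l\ge0$, the final ReLU has no effect, and the core network $\varepsilon$-approximates $f$. Lemma 1 turns it into a pruning of $g$. ∎

### 3.3 Optimality of the overparameterization

The following lower bounds are proved in Appendix A.2.

**Proposition 1.** *Let $l\ge2$, $d_0=\dots=d_{l-1}=d\ge5$, $d_l=1$ and $\varepsilon<1/4$. Suppose that for each $f\in\mathcal F$, a random network can be pruned to $\varepsilon$-approximate $f$ with probability at least $1/2$.*

1. *For any fixed architecture and any weight distribution, the number of weights is at least*
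$$(l-1)\Big\lfloor\frac{d-2}3\Big\rfloor^2\log\frac1{2^{10}l^2\varepsilon}-1.$$
2. *If the network is the binary network $g$, then $w>d/2$ and $w^{L-1}\ge\frac1{3\varepsilon}-1$.*

Suppose that $\varepsilon\le2^{-11}l^{-3}$ and $d\ge\log(lb/\delta)$. The logarithm in part 1 is then at least $b/15$. So the number of weights in Corollary 1(a) and (b) is optimal up to a constant factor, as is the width in (a).

In the same range, Proposition 1 gives
$$L=\Omega\left(\frac{lb\,d^2}{w^2}+\frac b{\log w}\right).$$
For $n=\Theta(d)$ and $w=\Theta(kn)$, these are the second and fourth terms of (1). The third term of (1) is dominated by the others if $b=O(\log n)$, if $k=O(\sqrt{\log n})$, or if $l=O(1)$. In each of these cases, (1) gives the optimal order of depth for the given width, among networks at least as deep as the target.

## 4 Conclusion

A random binary network needs only a constant factor of extra width to contain every target network, unless the target is very narrow. For small $\varepsilon$, the required number of weights is $\Theta(ld^2\log(l/\varepsilon))$, and no other initialization improves on this by more than a constant factor.

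Three questions remain open. We do not know the optimal number of weights when $\varepsilon$ is constant and $l$ is large. We do not know whether the third term of (1) is necessary. Finally, much smaller constants would be needed for the result to explain experiments at practical widths.

## A Appendix

### A.1 Proofs of Fact 1 and Lemma 3

Both proofs are standard net arguments. They use the fact that the unit sphere of $\mathbb R^N$ has an $\alpha$-net with at most $(1+2/\alpha)^N$ points (Vershynin, 2018, Chapter 4).

*Proof of Fact 1.* Take $1/4$-nets of the two unit spheres. Then $\|Z\|\le2\max y^TZz$, where the maximum is over at most $81^N$ pairs of net points. For each pair, Hoeffding's inequality gives $\Pr(y^TZz>4\sqrt N)\le e^{-8N}$. Finally, $81^Ne^{-8N}\le e^{-3N}$. ∎

*Proof of Lemma 3.* Fix a unit vector $z$, and let $\zeta$ be one coordinate of $Qz$. Then $\mathbb E\zeta^2=1$ and $\mathbb E\zeta^4\le3$. Hölder's inequality gives $\mathbb E|\zeta|\ge1/\sqrt3>1/2$. Hence
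$$\mathbb Ee^{-|\zeta|/4}\le1-\tfrac18+\tfrac1{32}\le e^{-3/32}.$$
The coordinates are independent, so Markov's inequality gives
$$\Pr(\|Qz\|_1\le N/4)\le e^{N/16-3N/32}=e^{-N/32}.$$

Apply this to each point of a $1/64$-net of size at most $129^h$. If $\|Q\|\le8\sqrt N$, the map $z\mapsto\|Qz\|_1$ is $8N$-Lipschitz. The bound $N/4$ on the net then gives $N/8$ on the whole sphere. Together with Fact 1, the failure probability is at most $129^he^{-N/32}+2e^{-3N}$. This is at most $e^{-3h}$, since $N=2^{26}h$. ∎

### A.2 Proof of Proposition 1

**Part 1.** We construct many well-separated targets, and then count masks as in Pensia et al. (2020).

Let $h=\lfloor(d-2)/3\rfloor$, $D=(l-1)h^2$ and $u=h^{-1/2}(1,\dots,1)\in\mathbb R^h$. Let $\Xi\subset\mathbb R^D$ be the set of tuples $\xi=(\xi_1,\dots,\xi_{l-1})$ with $\xi_i\in[-1,1]^{h\times h}$ and $\|\xi_i\|\le8\sqrt h$. By Fact 1, its volume is at least $(2^{h^2}/2)^{l-1}\ge1$.

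*The targets.* We use inputs $x=(t,y,z)\in\mathbb R\times\mathbb R^h\times\mathbb R^h$ and ignore the other input coordinates. For $\xi\in\Xi$, put
$$A_i=\xi_i/\sqrt h,\qquad V_ix=y-A_iz-\tfrac il\,t\,u.$$
Then $\|V_i\|\le\sqrt{66}<9$.

Consider a network whose hidden state is $(x,H,s)$ with $H\in\mathbb R^h$ and $s\in\mathbb R$. This uses $3h+2\le d$ neurons. Starting from $H=0$ and $s=0$, layer $i<l$ computes
$$(x,H,s)\longmapsto\sigma\Big(x,\ \frac{V_ix}{9\sqrt l},\ s+\frac{u^TH}{\sqrt l}\Big).$$
Layer $l$ outputs $\sigma(s+u^TH/\sqrt l)$.

Each weight matrix is block diagonal, with one block acting on $x$ and one on $(H,s)$. Both blocks have norm at most $\sqrt{1+1/l}$. Dividing every layer by this number gives a network $f_\xi\in\mathcal F$. On nonnegative inputs it equals $\gamma F_\xi$, where
$$F_\xi(x)=\sum_{i<l}u^T\sigma(V_ix),\qquad\gamma=\frac{(1+1/l)^{-l/2}}{9l}\ge\frac1{15l}.$$

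*Separation.* Take $\xi,\xi'\in\Xi$, and fix $i<l$ and $j\in[h]$. Let $e_j$ be the $j$-th basis vector, and put $\alpha=A_ie_j$ and $\alpha'=A'_ie_j$. For $a\in\{\alpha,\alpha'\}$, the point
$$x_a=(2l,\ 2iu+a,\ e_j)$$
is nonnegative and has norm at most $3l$. For each $i'<l$,
$$V_{i'}x_a=2(i-i')u+a-A_{i'}e_j.$$
This vector is nonpositive if $i'>i$ and nonnegative if $i'<i$. The same holds for $\xi'$. So the terms with $i'\ne i$ contribute to $\Delta(a)=F_\xi(x_a)-F_{\xi'}(x_a)$ an amount that does not depend on $a$. Therefore
$$\Delta(\alpha')-\Delta(\alpha)=u^T\sigma(\alpha'-\alpha)+u^T\sigma(\alpha-\alpha')=\frac{\|\alpha-\alpha'\|_1}{\sqrt h}.$$

The average of the right side over $(i,j)$ is $\|\xi-\xi'\|_1/D$, where the norm is taken in $\mathbb R^D$. Hence $|\Delta(a)|\ge\|\xi-\xi'\|_1/(2D)$ for some $i,j,a$. Dividing $x_a$ by $3l$ gives
$$\sup_{\|x\|\le1}|f_\xi(x)-f_{\xi'}(x)|\ge\frac{\|\xi-\xi'\|_1}{90\,l^2D}.\tag{6}$$

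*Counting.* Let $\Pi\subset\Xi$ be a maximal set whose pairwise $\ell_1$ distances exceed $180l^2\varepsilon D$. The $\ell_1$ balls of this radius around $\Pi$ cover $\Xi$. Each has volume
$$\frac{(360l^2\varepsilon D)^D}{D!}\le(360e\,l^2\varepsilon)^D\le(2^{10}l^2\varepsilon)^D.$$
Thus $|\Pi|\ge(2^{10}l^2\varepsilon)^{-D}$.

By (6), a single pruning $\varepsilon$-approximates $f_\xi$ for at most one $\xi\in\Pi$. By assumption, the expected number of these targets that can be approximated is at least $|\Pi|/2$. A network with $N$ weights has at most $2^N$ prunings, so $2^N\ge|\Pi|/2$. This proves part 1.

**Part 2.** Suppose $w\le d/2$, and consider the target $f(x)=d^{-1/2}\sum_i\sigma(x_i)$, which lies in $\mathcal F$. For any pruning, the kernel of the first layer has dimension at least $d/2$. A vertex $x$ of the intersection of this kernel with $[-1,1]^d$ has at least $d/2$ coordinates equal to $\pm1$. The pruned network vanishes at $\pm x/\sqrt d$, while
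$$f(x/\sqrt d)+f(-x/\sqrt d)=\|x\|_1/d\ge1/2.$$
The error is thus at least $1/4>\varepsilon$, a contradiction.

For the depth, note that every pruning satisfies $\tilde g(e_1)\in\kappa\cdot\{0,1,\dots,w^{L-1}\}$. Consider the targets $a\,\sigma(x_1)$ with $a\in\{0,3\varepsilon,6\varepsilon,\dots\}\cap[0,1]$. There are at least $1/(3\varepsilon)$ of them, and each requires a different value of $\tilde g(e_1)$. Hence $w^{L-1}+1\ge1/(3\varepsilon)$. ∎
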